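\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\rest}[2]{#1{\restriction}_{#2}}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\XI}{\{0,1\}^\infty}

\title{\textbf{The Query Complexity of the Halting Problem\\ Relative to Random Reals}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki's reducibility in query size records how far into its oracle a reduction looks.
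We study how many bits it looks at, when the bits may lie anywhere and the oracle may be any Martin-L\"of random real.
Bounds are worst-case, and are computable non-decreasing functions of the input length $n$.
We prove that deciding whether a universal prefix-free machine halts takes $n-O(1)$ queries, even with bounded error and arbitrary truth-table questions.
Thus no random oracle improves on reading Chaitin's $\Omega$ from the left.
Certifying that the machine does not halt takes asymptotically half as many bits:
$n/2+\omega(\sqrt n)$ are necessary for every random real, and $n/2+O(\sqrt{n\log\log n})$ bits of $\Omega$ suffice.
More generally, for every recursively enumerable set, the number of bits of a random real needed to certify non-membership is, up to lower-order terms, half the query size needed to reduce the set to the halting problem.
In contrast, at each computable temperature $0<T<1$, a single bit of the partition function of a suitable universal machine decides any given instance.
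\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}:
algorithmic information theory, algorithmic randomness, Chaitin $\Omega$ number, halting problem, query complexity, certificate complexity, partition function, phase transition
\end{quotation}

\section{Introduction}

Chaitin's halting probability $\Omega$ is a random real whose first $n$ bits settle the halting of every program of length at most $n$ \cite{C75}.
To measure the efficiency of such computations, Tadaki \cite{T11} introduced \textit{reducibility in query size $f$}.
When the oracle is a real, this means that on input $x$ the reduction stays within the first $f(\abs{x})$ bits.
One of his main results is that Chaitin's procedure is optimal in this measure.
Here an \textit{order function} is an unbounded non-decreasing total recursive function from $\N$ to $\N$.

\begin{theorem}[Tadaki {\cite[Theorem 4.2]{T11}}]\label{tadaki}
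For optimal prefix-free machines $V,W$ and an order function $f$, the set $\Dom W$ is reducible to $\Omega_V$ in query size $f(n)+O(1)$ if and only if $n\le f(n)+O(1)$.\qed
\end{theorem}

The aim of \cite{T11} was to treat the oracle as a resource in the sense of computational complexity theory.
In that theory, however, a query algorithm pays only for the bits that it reads.
This suggests the following measure.

\begin{definition}[reducibility in query number $f$]\label{number}
Let $A\subset\X$, let $\alpha$ be a real, and let $f\colon\N\to\N$.
The set $A$ is \textit{reducible to $\alpha$ in query number $f$} if some deterministic Turing machine decides $A$ with oracle $\alpha$ and reads at most $f(\abs{x})$ bits of $\alpha$ on each input $x$.
The positions of these bits are unrestricted and may be chosen adaptively.\qed
\end{definition}

Theorem~\ref{tadaki} rests on the fact that one short prefix of the oracle has to serve all inputs of length $n$.
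For query number this argument gives nothing.
Even at one bit per input, the $2^n$ inputs can together consult $2^n$ different bits.
Indeed, if the characteristic sequence of $\Dom W$ is written on a very sparse recursive set of positions of a random real, the result is nearly incompressible and solves $\Dom W$ in query number $1$.
So the question is whether a real which is fully random can store the halting problem in a locally accessible form.
In this paper we determine the exact extent to which it can.

Theorem~\ref{decide} is the first main result.
Let $W$ be a universal prefix-free machine and $f$ an order function.
Then $\Dom W$ is reducible to \emph{some} Martin-L\"of random real in query number $f(n)+O(1)$ if and only if
\[
  n\le f(n)+O(1).
\]
The lower bound persists if the reduction may toss coins, err with probability $1/3$, and ask arbitrary truth-table questions at unit cost.

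Theorems~\ref{certify} and \ref{general} form the second main result, and concern nondeterministic reductions.
Halting can be verified without an oracle, so the question is how many bits must be exhibited to certify that a program does \emph{not} halt.
For every optimal $W$, and among order functions,
\[
  \frac n2+\omega(\sqrt n)\ \text{ bits are necessary,}
  \qquad
  \frac n2+O\bigl(\sqrt{n\log\log n}\,\bigr)\ \text{ bits are sufficient.}
\]
The lower bound holds for every random real, and $\Omega$ attains the upper bound.
The factor $1/2$ is not special to the halting problem.
Up to lower-order terms, an arbitrary r.e.\ set has non-membership certificates of $f(n)$ bits in some random real exactly when it is reducible to $\Dom W$ in query size $2f(n)$.

Two further results delimit the phenomenon.
Theorem~\ref{time} shows that the same factor governs the running time of every total deterministic computation from a random oracle.
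Theorem~\ref{cold} concerns the partition function $Z_V(T)$, which equals $\Omega_V$ at $T=1$.
For each computable $T\in(0,1)$ there is a universal $V$ such that $\Dom W$ is reducible to $Z_V(T)$ in query number $1$.
Hence the least query number, taken over all optimal $V$, jumps from $1$ to $n$ at the temperature where Tadaki found his phase transition.

\subsection{Relation to Earlier Work}

The query size of reductions to and from $\Omega$ was studied by Tadaki \cite{T09,T11}, by Barmpalias, Fang, and Lewis-Pye \cite{BFL16}, and by Barmpalias and Lewis-Pye \cite{BL17}; see the survey \cite{B17}.
Ku\v{c}era \cite{K85} and G\'acs \cite{G86} showed that every sequence is computable from a random real, and the optimal query size for this was found in \cite{BL18}.
The lower bounds in these works concern the position of the last bit read.
Counting queries is itself a classical theme in recursion theory \cite{BGGO93}.

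The closest qualitative result is that the halting problem is not truth-table reducible to $\Omega$ (Calude and Nies \cite{CN97}), nor to any random real (Bennett \cite{Be88}).
Theorem~\ref{decide} strengthens both this fact and the lower bound of Theorem~\ref{tadaki} for universal $W$.
It raises the required number of truth-table questions to $n-O(1)$, although the reduction is allowed to diverge on other oracles.

The lower bounds for certificates use a combinatorial estimate, Lemma~\ref{cubes}.
It is a form of the decision list compression theorem of Lovett, Wu, and Zhang \cite{LWZ19}, by which $2^{O(q)}$ rules carry almost all of the probability in a decision list of width $q$.
We need the exact exponent, so we include a proof.
It combines the standard linear algebra method \cite{BF92} with a second moment estimate.

\subsection{Organization of the Paper}

Section~\ref{prelim} fixes notation, and Section~\ref{notions} defines the variants of Definition~\ref{number}.
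Section~\ref{deciding} treats decision procedures.
Section~\ref{separated} develops the tools which are applied to certificates in Section~\ref{certifying} and to arbitrary computations in Section~\ref{arbitrary}.
Section~\ref{temperature} deals with $T<1$, and Section~\ref{conclusion} lists what remains open.

\section{Preliminaries}\label{prelim}

\subsection{Basic Notation}

Strings, natural numbers, tuples, and finite sets are identified by standard codings.
The empty string is $\lambda$.
For $A\subset\X$ we put $\rest{A}{n}=\{x\in A\mid\abs{x}\le n\}$.
A real $\alpha$ is identified with the binary expansion $\alpha(1)\alpha(2)\dotsm$ of its fractional part which has infinitely many zeros, and $\rest{\alpha}{n}$ is the prefix of length $n$.
The uniform measure on $\XI$ is $\mu$, and $[\sigma]$ is the cylinder of all sequences extending the string $\sigma$.
Inside $O$-terms, $\log x$ stands for $\log_2\max\{x,2\}$, and an additive constant is always allowed.

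\subsection{Algorithmic Information Theory}

For the facts recalled here and in the next subsection, see \cite{DH10}.
A \textit{prefix-free machine} is a partial recursive function on $\X$ with prefix-free domain.
For such a machine $F$, let $H_F(s)$ be the length of a shortest $p$ with $F(p)=s$.
A prefix-free machine $W$ is \textit{optimal} if $H_W(s)\le H_F(s)+O(1)$ for every prefix-free machine $F$.
It is \textit{universal} if for every prefix-free machine $F$ there is a string $w$ such that, for all $p$, the values $W(wp)$ and $F(p)$ are equal or both undefined.
Universal machines are optimal.
We fix a universal $U$ and write $H=H_U$.

We use the inequalities $H(n)\le2\log_2n+O(1)$ for $n\ge1$, $H(s,t)\le H(s)+H(t)+O(1)$, and $H(\Psi(s))\le H(s)+O(1)$ for partial recursive $\Psi$.
The \textit{coding theorem} says that a lower semicomputable $m\ge0$ with $\sum_sm(s)\le1$ satisfies $m(s)\le2^{-H(s)+O(1)}$.
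The \textit{Kraft--Chaitin theorem} says that a computable sequence $(\ell_i)$ in $\N$ with $\sum_i2^{-\ell_i}\le1$ is the sequence of lengths in a one-to-one computable enumeration of a prefix-free set.

For optimal $V$ and $0<T\le1$, the \textit{partition function} at temperature $T$ is
\[
  Z_V(T)=\sum_{p\in\Dom V}2^{-\abs{p}/T},
\]
and $\Omega_V=Z_V(1)$.
For computable $T$ the real $Z_V(T)$ is not computable \cite{T02}.

\subsection{Random Reals}

Sets $G_i\subset\XI$ are \textit{uniformly effectively open} if, given $i$, one can enumerate cylinders whose union is $G_i$.
A real is (Martin-L\"of) \textit{random} if it avoids $\bigcap_iG_i$ for every such sequence with $\mu(G_i)\le2^{-i}$.
The real $\Omega_V$ is random for every optimal $V$.
Random reals obey the law of the iterated logarithm \cite{V87}.
In particular, for each random $\alpha$ there is an order function
\begin{equation}\label{lil}
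  z_\alpha(m)=m/2+O\bigl(\sqrt{m\log\log m}\,\bigr)
\end{equation}
which bounds both the number of zeros and the number of ones in $\rest{\alpha}{m}$.

For an effectively open $G$ and a rational $\theta>0$, let $G[\theta]$ be obtained by stopping the enumeration of $G$ just before its measure would exceed $\theta$.
Then $G[\theta]\subset G$ and $\mu(G[\theta])\le\theta$.
Moreover $G[\theta]=G$ if $\mu(G)\le\theta$.
We use randomness mostly through the following standard fact.

\begin{lemma}\label{test}
Let the sets $G_i$ be uniformly effectively open, and let $\alpha$ be random.
There is $c\in\N$ such that, for all $i,d\in\N$, if $\alpha\in G_i$ and $\mu(G_i)\le2^{-d}$ then $d\le H(i,d)+c$.
\end{lemma}

\begin{proof}
Let $O_c$ be the union of the sets $G_i[2^{-d}]$ with $H(i,d)<d-c$.
The sets $O_c$ are uniformly effectively open, and $\mu(O_c)\le\sum_{i,d}2^{-H(i,d)-c}\le2^{-c}$.
So $\alpha\notin O_c$ for some $c$.
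\end{proof}

\section{\boldmath Reducibility in Query Number $f$}\label{notions}

We relax Definition~\ref{number} in two directions.
As before, there is no time bound, and nothing is required of a reduction when it is given the wrong oracle.

A \textit{question of size $\ell$} is a set $S\subset\{0,1\}^\ell$, written out in full.
The oracle $\beta$ answers it by telling whether $\rest{\beta}{\ell}\in S$.
Reading a bit is a question.
So is a query to the set of prefixes of $\beta$, which is the form of access used in \cite{T11}.
A \textit{probabilistic oracle machine} is a Turing machine which can toss fair coins and ask questions.

\begin{definition}\label{prob}
Let $M$ be a probabilistic oracle machine.
We say that $M^\beta$ \textit{solves $A$ on $x$ with $q$ questions} if, on input $x$ and with oracle $\beta$, it never asks more than $q$ questions, and with probability at least $2/3$ it halts and correctly states whether $x\in A$.
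The set $A$ is \textit{probabilistically reducible to $\alpha$ with $f$ questions} if there is $M$ such that $M^\alpha$ solves $A$ on every $x$ with $f(\abs{x})$ questions.\qed
\end{definition}

A \textit{cube of width $q$} is a subset of $\XI$ obtained by prescribing the bits at $q$ positions.
The whole space is the cube of width $0$.

\begin{definition}\label{refute}
The set $A$ is \textit{refutable from $\alpha$ with $f$ bits} if there is an r.e.\ set $R$ of pairs $(x,C)$, where $C$ is a cube of width at most $f(\abs{x})$, such that for every $x\in\X$
\[
  x\notin A\iff\alpha\in C\text{ for some }(x,C)\in R.
\]
A cube $C$ with $(x,C)\in R$ is called a \textit{certificate} for $x$.\qed
\end{definition}

\begin{proposition}\label{simple}
Let $f$ be total recursive.
If $A$ is reducible to $\alpha$ in query size $f$, then it is reducible to $\alpha$ in query number $f$.
The latter implies both that $A$ is probabilistically reducible to $\alpha$ with $f$ questions and that $A$ is refutable from $\alpha$ with $f$ bits.
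\end{proposition}

\begin{proof}
Only the last assertion needs an argument.
As certificates for $x$, take the cubes given by the bits read in rejecting computations on $x$ which read at most $f(\abs{x})$ bits.
\end{proof}

\section{Deciding the Halting Problem}\label{deciding}

\begin{theorem}[query number of the halting problem]\label{decide}
Let $W$ be a universal prefix-free machine and $f$ an order function.
The following three conditions are equivalent:
\begin{enumerate}
\item $\Dom W$ is reducible to some random real in query number $f(n)+O(1)$.
\item $\Dom W$ is probabilistically reducible to some random real with $f(n)+O(1)$ questions.
\item $n\le f(n)+O(1)$.\qed
\end{enumerate}
\end{theorem}

The method also applies to oracles which are not random.
For them, questions can be saved only at an exponential cost in query size.

\begin{theorem}[query number against query size]\label{tradeoff}
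Let $W$ be a universal prefix-free machine, let $\alpha$ be any real, and let $f,g$ be non-decreasing total recursive functions.
Suppose that $\Dom W$ is probabilistically reducible to $\alpha$ with $f$ questions, by a machine whose questions on input $x$ have size at most $g(\abs{x})$.
Then $n\le f(n)+\log_2(g(n)+1)+O(1)$.\qed
\end{theorem}

\subsection{The Main Lemma}

Both theorems follow from the next lemma.
The oracles for which a machine saves about $k$ questions can be covered effectively by a set whose measure is doubly exponentially small in $k$.

\begin{lemma}\label{cover}
Let $W$ be universal, and let $M$ be a probabilistic oracle machine.
There are $c\in\N$ and uniformly effectively open sets $G_u$, $u\in\X$, such that the following hold whenever $U(u)=(q,k)$.
\begin{enumerate}
\item $\mu(G_u)\le2^{-2^k}$.
\item If $M^\beta$ solves $\Dom W$ with $q$ questions on every input of length at most $\abs{u}+q+k+c$, then $\beta\in G_u$.
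\end{enumerate}
\end{lemma}

The idea is to control the halting of many programs.
Whenever $M$ has committed itself on some oracles to the non-halting of half of these programs, we make a small sample of them halt.
This makes $M$ wrong on all but a tiny fraction of those oracles, and we cover that fraction.
To be right on any other oracle, $M$ must produce new rejecting computations for many programs.
But it has only $2^q$ sequences of answers for each program, and it runs out of these before we run out of programs.

\begin{proof}
For a string $w$, put $\bar w=1^{\abs{w}}0w$.
We construct a prefix-free machine $F$ by running, in parallel, one procedure for each pair $(w,u)$ such that $U(u)$ is a pair $(q,k)$.
The string $w$ is a guess at the prefix by which $W$ simulates $F$.
Put
\[
  L=2^k,\qquad N=2^{q+k+6},\qquad x_z=w\,\bar w\,u\,z\quad\text{for }z\in\{0,1\}^{q+k+6}.
\]
To \textit{activate} $z$ means to set $F(\bar wuz)=\lambda$.
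All the strings $\bar wuz$ together form a prefix-free set, so $F$ will be a prefix-free machine.

\textit{The procedure.}
Let $a_z^t(\beta)$ be the probability that $M^\beta$ rejects $x_z$ in fewer than $t$ steps, having asked at most $q$ questions.
For $v\in\{0,1\}^q$, let $b_z^t(v)$ be the same probability when the $j$th question is answered by the $j$th bit of $v$ instead of by an oracle.
These are computable rationals, non-decreasing in $t$, and $a_z^t$ depends on a computable finite number of bits of $\beta$.
For each outcome of the coins, the first $q$ answers given by $\beta$ agree with some $v$.
Hence
\begin{equation}\label{increment}
  a_z^t(\beta)-a_z^s(\beta)\le\sum_v\bigl(b_z^t(v)-b_z^s(v)\bigr)\qquad(s\le t).
\end{equation}
Define
\[
  B^t=\frac1N\sum_z\sum_vb_z^t(v),\qquad
  E^t=\bigl\{\beta\bigm|a_z^t(\beta)>1/3\text{ for at least $N/2$ strings }z\bigr\}.
\]
Both are non-decreasing in $t$.
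We have $B^0=0$, $B^t\le2^q$, and $E^0=\emptyset$.

Let $t_0=0$.
For $i=1,2,\dotsc$, search for the least $t_i$ with $B^{t_i}\ge B^{t_{i-1}}+1/16$.
If it is found, put $D_i=E^{t_i}\setminus E^{t_{i-1}}$, and find strings $z_1,\dots,z_L$ such that the set
\[
  D_i'=\bigl\{\beta\in D_i\bigm|a_{z_j}^{t_i}(\beta)\le1/3\text{ for }j=1,\dots,L\bigr\}
\]
satisfies $\mu(D_i')\le2^{-L}\mu(D_i)$.
Repetitions and previously activated strings are allowed.
Such strings exist: if they are drawn independently and uniformly, each $\beta\in D_i$ falls in $D_i'$ with probability at most $2^{-L}$.
They can be found by exhaustive search, since all sets involved are explicit finite unions of cylinders.
Activate $z_1,\dots,z_L$, and enumerate $D_i'$ into a set $G_{w,u}$.

\textit{Verification.}
Choose $w$ such that $W(wp)=F(p)$ for all $p$.
Put $G_u=G_{w,u}$ and $c=3\abs{w}+7$, with $G_u=\emptyset$ if the procedure never starts.
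Then $\abs{x_z}=\abs{u}+q+k+c$, and $x_z\in\Dom W$ exactly when $z$ is activated.
The sets $D_i$ are disjoint, so $\mu(G_u)\le2^{-L}$.
This proves (i).

Let $I$ be the last index for which $t_I$ exists.
Since $B^t\le2^q$, we have $I\le2^{q+4}$.
So at most $IL\le N/4$ strings are ever activated.

Let $\beta$ be as in (ii), and suppose that $\beta\notin E^{t_I}$.
Then $a_z^{t_I}(\beta)\le1/3$ for more than $N/2$ strings $z$.
More than $N/4$ of these are never activated, and for them $\lim_ta_z^t(\beta)\ge2/3$.
By \eqref{increment},
\[
  \lim_{t\to\infty}B^t-B^{t_I}\ge\frac14\cdot\frac13>\frac1{16}.
\]
Thus $t_{I+1}$ exists, a contradiction.
Therefore $\beta\in D_i$ for some $i$.
For the strings $z_j$ activated in round $i$ we have $x_{z_j}\in\Dom W$, so $M^\beta$ rejects $x_{z_j}$ with probability at most $1/3$.
Hence $\beta\in D_i'\subset G_u$.
\end{proof}

\subsection{The Proofs of Theorems~\ref{decide} and \ref{tradeoff}}

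\begin{proof}[Proof of Theorem~\ref{decide}]
Theorem~\ref{tadaki} and Proposition~\ref{simple} give (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii).

Assume (ii), witnessed by $M$ and a random $\alpha$, and absorb the additive constant into $f$.
Suppose that $n-f(n)$ is not bounded above.
For each $k$, let $n_k$ be the least $n$ with $n-f(n)\ge2k$, and let $u_k$ be a shortest string with $U(u_k)=(f(n_k),k)$.
Since $n_k$ is computable from $k$, we have $\abs{u_k}=O(\log k)$.
So $n_k\ge\abs{u_k}+f(n_k)+k+c$ for all large $k$, and Lemma~\ref{cover} gives $\alpha\in G_{u_k}$.
Now Lemma~\ref{test} yields
\[
  2^k\le H(u_k,2^k)+O(1)=O(\log k),
\]
which is impossible.
\end{proof}

The computability of $f$ matters only for the size of the error term.
Suppose that $\alpha$ is random and $M^\alpha$ solves $\Dom W$ on all inputs of length at most $n$ with $q\le n$ questions.
The same argument with $k=\lceil\log_2n\rceil$ gives $q\ge n-O(\log n)$, with a constant independent of $n$ and $q$.

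\begin{proof}[Proof of Theorem~\ref{tradeoff}]
Put $k(n)=\lceil\log_2(g(n)+1)\rceil$, and suppose that $n-f(n)-k(n)$ is not bounded above.
Given $j$, take the least $n$ at which it is at least $j$, and a shortest $u$ with $U(u)=(f(n),k(n))$.
Then $\abs{u}=O(\log j)$, so $n\ge\abs{u}+f(n)+k(n)+c$ when $j$ is large.
On inputs of length at most $n$, every oracle in $[\rest{\alpha}{g(n)}]$ gives the same computations as $\alpha$.
By Lemma~\ref{cover}, this cylinder lies in $G_u$, and therefore $g(n)\ge2^{k(n)}$.
This contradicts the definition of $k(n)$.
\end{proof}

\section{Separated Families}\label{separated}

A machine which asks $q$ questions can receive only $2^q$ sequences of answers.
There is no such limit on the number of certificates of width $q$, so the proof of Lemma~\ref{cover} does not apply to them.
This section provides a substitute.

\begin{definition}
A countable family $\{P_j\}$ of measurable subsets of $\XI$ is \textit{$q$-separated} if its index set has a linear order $\prec$ with the following property.
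Every point of $P_j$ lies in a cube of width at most $q$ which is disjoint from $P_k$ for all $k\succ j$.\qed
\end{definition}

The members of such a family are pairwise disjoint, and the property survives when they are replaced by subsets.
Put $\Bin(m,q)=2^{-m}\sum_{i\le q}\binom mi$.

\begin{lemma}\label{cubes}
Let $\{P_j\}$ be $q$-separated, with $\mu(P_j)\le\theta$ for all $j$.
Then, for every $m\in\N$,
\[
  \mu\Bigl(\bigcup_jP_j\Bigr)\le(1+2^m\theta)\Bin(m,q).
\]
\end{lemma}

\begin{proof}
Regard $\XI$ as a vector space over $\F_2$.
Draw $y_0,\dots,y_m$ independently according to $\mu$, and define
\[
  \varphi(v)=y_0+v_1y_1+\dots+v_my_m\qquad(v\in\F_2^m).
\]
Let $X_j$ be the number of $v$ with $\varphi(v)\in P_j$.

First fix $\varphi$.
For each $j$ with $X_j>0$, choose $v^{(j)}$ with $\varphi(v^{(j)})\in P_j$, and a cube $C_j$ around this point as in the definition.
Let $h_j\colon\F_2^m\to\F_2$ be the indicator of $\varphi^{-1}(C_j)$.
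It is a product of at most $q$ affine functions, and so a polynomial of degree at most $q$.
We have $h_j(v^{(j)})=1$, and $h_j(v^{(k)})=0$ for $k\succ j$.
Thus the finitely many $h_j$ are linearly independent.
Counting multilinear monomials, we find that at most $2^m\Bin(m,q)$ indices $j$ have $X_j>0$.
Taking expectations,
\[
  \sum_j\Pr[X_j>0]\le2^m\Bin(m,q).
\]

The points $\varphi(v)$ are pairwise independent, each with distribution $\mu$.
So, with $e_j=2^m\mu(P_j)$, we have $\mathbb{E}X_j=e_j$ and $\mathbb{E}X_j^2\le e_j+e_j^2$.
The Cauchy--Schwarz inequality gives
\[
  \Pr[X_j>0]\ge\frac{e_j}{1+e_j}\ge\frac{2^m\mu(P_j)}{1+2^m\theta}.
\]
Summing over $j$ completes the proof.
\end{proof}

Thus members of measure much less than $4^{-q}$ cover only a small set.
A random real must lie in a large member, and large members have short descriptions.

\begin{theorem}\label{two}
Let the sets $P_{n,j}$ be uniformly effectively open, let $f$ be total recursive, and suppose that $\{P_{n,j}\}_j$ is $f(n)$-separated for every $n$.
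\begin{enumerate}
\item $\mu(P_{n,j})\le2^{H(n)-H(j)+O(1)}$.
\item If $\alpha$ is random, then for all $n,j$ with $\alpha\in P_{n,j}$,
\[
  H(j)\le2f(n)+O\bigl(\sqrt{f(n)H(n)}+H(n)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $j\mapsto\sum_n2^{-H(n)}\mu(P_{n,j})$ is lower semicomputable.
By disjointness, its sum is at most $1$.
So (i) follows from the coding theorem.

For (ii), let $q=f(n)$ and $d\ge3$.
Put $\Delta=\lceil2\sqrt{qd}\,\rceil+2d$ and $m=2q+\Delta$.
Then $\Delta(\Delta-2d)\ge4qd$, that is, $\Delta^2\ge2dm$.
Hoeffding's inequality gives $\Bin(m,q)\le e^{-\Delta^2/(2m)}\le e^{-d}$.
By Lemma~\ref{cubes}, the uniformly effectively open sets
\[
  G_{n,d}=\bigcup_jP_{n,j}[2^{-m}]
\]
satisfy $\mu(G_{n,d})\le2e^{-d}\le2^{-d}$.
By Lemma~\ref{test}, $\alpha\in G_{n,d}$ implies $d\le H(n)+2\log_2d+O(1)$.
Hence there is a constant $c$ such that $\alpha\notin G_{n,d}$ for $d=2H(n)+c$.

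If $\alpha\in P_{n,j}$, then for this $d$ we have $P_{n,j}[2^{-m}]\ne P_{n,j}$, and so $\mu(P_{n,j})>2^{-m}$.
By (i), $H(j)\le m+H(n)+O(1)$, which is the stated bound.
\end{proof}

\section{Certifying Non-Halting}\label{certifying}

In this section $W$ need only be optimal.

\begin{theorem}[certificate size of the halting problem]\label{certify}
Let $V$ and $W$ be optimal prefix-free machines.
\begin{enumerate}
\item If $f$ is an order function and $\Dom W$ is refutable from some random real with $f$ bits, then
\[
  \lim_{n\to\infty}\frac{f(n)-n/2}{\sqrt n}=\infty.
\]
\item $\Dom W$ is refutable from $\Omega_V$ with $n/2+O(\sqrt{n\log\log n})$ bits.\qed
\end{enumerate}
\end{theorem}

\begin{theorem}[certificate size is half the query size]\label{general}
Let $V$ and $W$ be optimal prefix-free machines, let $A\subset\X$ be r.e., and let $f,g$ be order functions.
\begin{enumerate}
\item If $A$ is refutable from some random real with $f$ bits, then $A$ is reducible to $\Dom W$ in query size $2f(n)+O(\sqrt{f(n)\log f(n)})$.
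\item If $A$ is reducible to $\Dom W$ in query size $g$, then $A$ is refutable from $\Omega_V$ with $g(n)/2+O(\sqrt{g(n)\log\log g(n)})$ bits.\qed
\end{enumerate}
\end{theorem}

Here, as in \cite{T11}, a reduction to the set $\Dom W$ has query size $g$ if on input $x$ it asks only about strings of length at most $g(\abs{x})$.
The bounds produced in the proofs are again order functions.
The link with Section~\ref{separated} is the following lemma.

\begin{lemma}\label{states}
Let $A$ be r.e.\ and refutable from $\alpha$ with $f$ bits, where $f$ is an order function.
There are uniformly effectively open sets $P_{n,D}$, indexed by $n\in\N$ and finite $D\subset\X$, such that for every $n$ the family $\{P_{n,D}\}_D$ is $f(n)$-separated and $\alpha\in P_{n,\rest{A}{n}}$.
\end{lemma}

\begin{proof}
Let $A_t$ be the finite part of $A$ enumerated by stage $t$, and let $t(x)$ be the stage at which $x\in A$ appears.
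Let $C(x,t)$ be the union of the finitely many certificates for $x$ enumerated by stage $t$.
With $x$ ranging over strings of length at most $n$, put
\[
  Q_{n,t}=\bigcap_{x\notin A_t}C(x,t)\ \setminus\bigcup_{x\in A_t}C(x,t(x)),
  \qquad
  P_{n,D}=\bigcup\bigl\{Q_{n,t}\bigm|\rest{A_t}{n}=D\bigr\}.
\]
Each $Q_{n,t}$ is an explicit finite union of cylinders.
Definition~\ref{refute} gives $\alpha\in Q_{n,t}$ for all large $t$, so $\alpha\in P_{n,\rest{A}{n}}$.

The sets of the form $\rest{A_t}{n}$ make up a finite chain, which we order by inclusion.
For all other $D$ the set $P_{n,D}$ is empty, and its place in the order is immaterial.
For the last member of the chain, the whole space serves as the required cube.

Now let $\beta\in Q_{n,t}$, where $D=\rest{A_t}{n}$ is not the last member.
Choose $x\notin D$ in the next member of the chain.
Then $t<t(x)$, so $\beta$ lies in a certificate for $x$ which is contained in $C(x,t(x))$.
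This certificate has width at most $f(n)$.
Every later member $D'$ contains $x$, so the certificate is disjoint from $P_{n,D'}$.
\end{proof}

\subsection{The Proof of Theorem~\ref{general}}

\begin{proof}[Proof of (i)]
For $q\ge f(0)$, let $n_q$ be the largest $n$ with $f(n)\le q$.
It is computable from $q$, so $H(n_q)=O(\log q)$.
Lemma~\ref{states} and Theorem~\ref{two}~(ii) give
\[
  H(\rest{A}{n_q})\le2q+O(\sqrt{q\log q}).
\]
From the finite set $\rest{A}{n_q}$ one can compute the first stage $t_q$ by which all of its elements have appeared in $A$.
Hence $H_W(t_q)\le b(q)$ for an order function $b(q)=2q+O(\sqrt{q\log q})$.

Given $x$, put $q=f(\abs{x})$.
Use the oracle to list $\rest{\Dom W}{b(q)}$, and compute the largest number $t$ which $W$ outputs on these inputs.
Then $t\ge t_q$ and $\abs{x}\le n_q$.
So $x\in A$ if and only if $x\in A_t$.
\end{proof}

\begin{proof}[Proof of (ii)]
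The point is that lower bounds on $\Omega_V$ can be enumerated, so only its zeros have to be exhibited.

By Theorem~\ref{tadaki}, some deterministic machine $M$ decides $A$ from $\Omega_V$ in query size $m(n)=g(n)+c$, for a constant $c$.
Let $(\omega_s)$ be a computable increasing sequence of non-negative rationals converging to $\Omega_V$.
Let $z=z_{\Omega_V}$ be as in \eqref{lil}.
For each $x$ and $s$, put $m=m(\abs{x})$ and $\sigma=\rest{\omega_s}{m}$.
Suppose that $\sigma$ has at most $z(m)$ zeros, and that $M$ rejects $x$ with the finite oracle $\sigma$.
Then we enumerate, as a certificate for $x$, the cube which prescribes $0$ wherever $\sigma$ has a $0$.

If $x\notin A$, choose $s$ with $\sigma=\rest{\Omega_V}{m}$, which is possible since $\Omega_V$ is irrational.
This yields a certificate containing $\Omega_V$.

Conversely, suppose that $\Omega_V$ lies in the certificate obtained from some $\sigma$.
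Then each bit of $\rest{\Omega_V}{m}$ is at most the corresponding bit of $\sigma$, so $\rest{\Omega_V}{m}\le\sigma$ as binary integers.
Since $\omega_s<\Omega_V$, the opposite inequality also holds.
Thus $\sigma=\rest{\Omega_V}{m}$, and the rejection of $x$ was correct.
\end{proof}

\subsection{The Proof of Theorem~\ref{certify}}

Part (ii) is the case $A=\Dom W$ and $g(n)=n$ of Theorem~\ref{general}~(ii).
For part (i) we apply Lemma~\ref{cubes} inside every cylinder, and then iterate in the manner of Ku\v{c}era \cite{K85}.

\begin{proof}[Proof of (i)]
Let $\alpha$ be the random real, and let $P_{n,D}$ be given by Lemma~\ref{states} for $A=\Dom W$.
From $\rest{\Dom W}{n}$ one can compute the first string which is not an output of $W$ on this set.
That string has $H_W>n$, so $H(\rest{\Dom W}{n})\ge n-O(1)$.
By Theorem~\ref{two}~(i), there is an integer $c$ such that $\mu(P_{n,\rest{\Dom W}{n}})\le\theta_n$ for all $n\ge1$, where $\theta_n=cn^22^{-n}$.
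Therefore
\[
  \alpha\in G_n:=\bigcup_DP_{n,D}[\theta_n]\qquad\text{for all }n\ge1.
\]

Fix a string $\sigma$.
Fixing an initial segment does not increase the width of a cube.
So the sets $\{\beta\mid\sigma\beta\in P_{n,D}[\theta_n]\}$ form an $f(n)$-separated family, and each has measure at most $2^{\abs{\sigma}}\theta_n$.
For large $n$, Lemma~\ref{cubes} with $m_n=n-\lceil3\log_2n\rceil$ gives
\begin{equation}\label{conditional}
  \frac{\mu(G_n\cap[\sigma])}{\mu([\sigma])}\le\Bigl(1+\frac{c\,2^{\abs{\sigma}}}{n}\Bigr)\Bin(m_n,f(n)).
\end{equation}

Suppose that, for some constant $a$, we have $f(n)\le n/2+a\sqrt n$ for infinitely many $n$.
By the central limit theorem, the right-hand side of \eqref{conditional} has lower limit at most $\Phi(2a)$, where $\Phi$ is the standard normal distribution function.
Choose a rational $\eta$ with $\Phi(2a)<\eta<1$; it does not depend on $\sigma$.
Given $\sigma$, we can search for a number $n(\sigma)\ge1$ with $m_{n(\sigma)}\ge0$ at which that right-hand side is less than $\eta$.

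Let $O_0=\XI$.
Given $O_k$, enumerate it as a union of disjoint cylinders $[\sigma]$, and let $O_{k+1}$ be the union of the sets $G_{n(\sigma)}\cap[\sigma]$.
The sets $O_k$ are uniformly effectively open, $\mu(O_k)\le\eta^k$, and all of them contain $\alpha$.
This contradicts the randomness of $\alpha$.
\end{proof}

\section{Arbitrary Computations from Random Reals}\label{arbitrary}

We now drop the assumption that the computed set is r.e.
Recall that $\max\{t\mid H(t)\le k\}$ is a busy beaver function of $k$.
The next theorem says that a total computation which reads $f(n)$ bits of a random real cannot outlast the busy beaver number of index about $2f(n)$, and that the factor $2$ is exact.

\begin{theorem}\label{time}
Let $f$ be an order function and $\alpha$ a random real.
Let $M$ be a deterministic machine which, with oracle $\alpha$, halts on every input $x$ after reading at most $f(\abs{x})$ bits.
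Let $t(n)$ be its longest running time on inputs of length at most $n$.
Then
\[
  H(t(n))\le2f(n)+O\bigl(\sqrt{f(n)\log n}+\log n\bigr).
\]
For $\alpha=\Omega_U$ there is such a machine with $f(n)=n/2+o(n)$ and $H(t(n))\ge n-O(\log n)$.
\end{theorem}

\begin{proof}
Let $P_{n,t}$ be the set of oracles with which $M$ halts on all inputs of length at most $n$, reads at most $f(n)$ bits on each, and has longest running time exactly $t$.
These sets are uniformly effectively open.
For $\beta\in P_{n,t}$, take one of these inputs on which $M^\beta$ runs for $t$ steps.
The bits read in that computation define a cube around $\beta$ which is disjoint from $P_{n,s}$ for all $s<t$.
So the family is $f(n)$-separated under the reverse of the usual order.
Since $\alpha\in P_{n,t(n)}$, Theorem~\ref{two}~(ii) gives the bound.

For the last assertion, let $f=z_{\Omega_U}$, and let $(\omega_s)$ be a computable increasing sequence of non-negative rationals converging to $\Omega_U$.
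On an input $x$ with more than $f(\abs{x})$ ones, the machine halts at once.
Otherwise it reads the oracle at the positions where $x$ has a $1$, and halts if it finds a $0$.
If it finds none, it tries $s=0,1,2,\dotsc$ until $\omega_s\ge0.x$.
With oracle $\Omega_U$, the search is reached only when $0.x<\Omega_U$, so it terminates.
The input $x=\rest{\Omega_U}{n}$ shows that $\rest{\omega_{t(n)}}{n}=\rest{\Omega_U}{n}$.
Since $H(\rest{\Omega_U}{n})\ge n-O(1)$ \cite{C75}, we get $H(n,t(n))\ge n-O(1)$.
\end{proof}

Every sequence can be computed from some random real so that its $i$th bit depends only on the first $i+O(\log i)$ bits of the oracle \cite{BL18}.
In general nearly this many must actually be read.
The proof adapts Shen's construction of non-stochastic strings \cite{S83}.

\begin{theorem}\label{KG}
There is $\beta\in\XI$ with the following property.
If a deterministic machine computes the function $i\mapsto\beta(i)$ from a random real, then for infinitely many $i$ it asks more than $i-2\log_2i$ questions on input $i$.
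\end{theorem}

\begin{proof}
Let $M_0,M_1,\dotsc$ be an effective list in which every deterministic oracle machine occurs infinitely often.
Put $q_k=2^k-2k$.
For $x$ of length $2^k$, let $G_{s,x}$ be the set of oracles with which $M_s$ outputs the $i$th bit of $x$ after at most $q_k$ questions, for each $1\le i\le2^k$.
For fixed $s$ and $k$ these sets are disjoint.

We define $\beta$ as the limit of strings $\sigma_s$, starting from $\sigma_0=\lambda$.
Given $\sigma_s$ and a large $k$, put $d=2^k-\abs{\sigma_s}$.
Let $x$ be the first of the $2^d$ extensions of $\sigma_s$ of length $2^k$ with $\mu(G_{s,x})\le2^{-d}$.
Let $r\le2^{k+q_k}$ be the number of pairs $(i,v)$, with $1\le i\le2^k$ and $v\in\{0,1\}^{q_k}$, such that $M_s$ halts on $i$ when its answers are taken from $v$.
From $(s,\sigma_s,k,r)$ one can find all of these computations, and hence $x$.
Therefore
\[
  H((s,x),d)\le k+q_k+2\log_2k+O(1)=d-k+2\log_2k+O(1),
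\]
where the constants do not depend on $k$.
Choose $k$ so large that this is at most $d-s$, and put $\sigma_{s+1}=x$.

By Lemma~\ref{test}, a random real lies in $G_{s,\sigma_{s+1}}$ for only finitely many $s$.
Suppose that $M^\alpha$ computes $\beta(i)$ for all $i$, with at most $i-2\log_2i$ questions for almost all $i$.
For large $k$ it then asks at most $q_k$ questions on every $i\le2^k$.
So $\alpha\in G_{s,\sigma_{s+1}}$ for all large $s$ with $M_s=M$, and $\alpha$ is not random.
\end{proof}

\section{\boldmath Query Number at Temperature $T<1$}\label{temperature}

For universal $W$, Theorem~\ref{decide} shows that every reduction of $\Dom W$ to $Z_V(1)$ needs about $n$ bits, whatever the optimal machine $V$.
Below the critical temperature this obstruction disappears.

\begin{theorem}\label{cold}
Let $T\in(0,1)$ be computable, let $A\subset\X$ be r.e., and let $f$ be total recursive with $1\le f(n)\le n+1$.
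There is a universal prefix-free machine $V$ such that $A$ is reducible to $Z_V(T)$ in query number $f$, by a reduction of query size $O\bigl(\sum_{i\le n}f(i)2^{i-f(i)}\bigr)$.
\end{theorem}

For $f=1$ the query size is $O(2^n)$.
By Theorem~\ref{tradeoff}, this is optimal when $A$ is the domain of a universal machine.
More generally, if $f(n)$ and $n-f(n)$ are non-decreasing, the query size is $O((n+1)^22^{n-f(n)})$.
So for such $f$ the inequality of Theorem~\ref{tradeoff} is attained up to $O(\log n)$.

\begin{proof}
Fix an integer $c$ with $1<cT<c-1$.
We build a real whose bits at the multiples of $c$ encode $A$, while its other bits grow fast enough to absorb $Z_U(T)$.
We then realize it as a partition function by padding, as is done for $T=1$ in \cite{CHKW01}.

\textit{Encoding $A$.}
We use Barzdin's counting trick \cite{Ba68}.
Split $\{0,1\}^n$ effectively into $2^{n-f(n)+1}$ groups of size $2^{f(n)-1}$.
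For each group, write the number of its elements in $A$ as an $f(n)$-bit counter, with the most significant bit first.
Given its counter, membership within a group is decided by enumerating $A$ until that many elements have appeared.
Let $y_1y_2\dotsm$ be the concatenation of all counters in order of $n$, and put $\xi_0=\sum_{j\ge1}y_j2^{-cj}$.

Start all counters at zero and update them as $A$ is enumerated.
The counters for length $n$ occupy indices $j>n$.
So an element of length $n$ raises the current value of $\xi_0$ by a positive rational less than $2^{-cn}$.
The $T$th powers of all these increments sum to at most $\sum_n2^n2^{-cTn}<\infty$.

\textit{Absorbing $Z_U(T)$.}
Put $b=2^{c-1}$, and let $j(p)=\lceil\abs{p}/(cT)\rceil\ge1$ for $p\in\Dom U$.
Keep digits $d_1,d_2,\dotsc\in\{0,\dots,b-1\}$, initially zero.
When $p$ appears in $\Dom U$, add $1$ to the digit $d_{j(p)}$, carrying to the left in base $b$.
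There is no overflow, since $\sum_pb^{-j(p)}\le\sum_p2^{-cTj(p)}\le\Omega_U<1$.

Let $\xi_1=\sum_{j\ge1}2d_j2^{-cj}$.
If $j$ is the leftmost digit changed by $p$, then the current value of $\xi_1$ rises by an amount between $2^{-cj}$ and $2\cdot2^{-cj}$.
Since $j\le j(p)$, this increment is at least $2^{-c}2^{-\abs{p}/T}$.

Let $N_i$ be the number of $p\in\Dom U$ with $j(p)=i$.
Digit $j$ receives at most $\sum_{i\ge j}N_ib^{j-i}\le b^j$ units, directly or by carries.
In particular every digit stabilizes.
The $T$th powers of the increments of $\xi_1$ sum to at most
\[
  2\sum_j2^{-cTj}\sum_{i\ge j}N_ib^{j-i}
  \le2\sum_iN_i2^{-cTi}\sum_{l\ge0}\Bigl(\frac{2^{cT}}b\Bigr)^l<\infty.
\]

Merging the two lists of increments, we obtain a computable sequence of positive rationals $\rho_s$ with $\sum_s\rho_s^T<\infty$ and
\begin{equation}\label{digits}
  \sum_s\rho_s=\xi:=\sum_{j\ge1}(2d_j+y_j)2^{-cj}\le1,
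\end{equation}
where $d_j$ and $y_j$ now denote final values.

\textit{The machine $V$.}
Let $k\ge1$ be an integer to be fixed below, and choose an integer $e>T(k+c)$.
Put $r_s=2^{-k}\rho_s-2^{-(\abs{p}+e)/T}$ if $\rho_s$ is the increment of $\xi_1$ caused by $p$, and $r_s=2^{-k}\rho_s$ otherwise.
The $r_s$ are uniformly computable reals in $(0,1)$.

Let $\kappa=2^{-2/T}$.
Given a computable $r\in(0,1)$, we can find an integer $\ell\ge1$ with $\kappa r<2^{-\ell/T}<r$.
Subtracting $2^{-\ell/T}$ leaves a positive remainder less than $(1-\kappa)r$.
Repeating this, we effectively write $r_s=\sum_i2^{-\ell_{s,i}/T}$, where
\[
  \sum_{s,i}2^{-\ell_{s,i}}\le\frac{\sum_sr_s^T}{1-(1-\kappa)^T}\le\frac{2^{-kT}\sum_s\rho_s^T}{1-(1-\kappa)^T}.
\]
Fix $k$ so that the right-hand side is at most $1/2$.
By the Kraft--Chaitin theorem, there is an r.e.\ prefix-free set $P$ of strings beginning with $1$ whose lengths, with multiplicity, are the $\ell_{s,i}$.
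Define $V(0^ep)=U(p)$, and $V(p)=\lambda$ for $p\in P$.
Then $V$ is a universal prefix-free machine, and $Z_V(T)=2^{-k}\xi$.

Since $Z_V(T)$ is not computable, its binary expansion is unique.
By \eqref{digits}, its bit at position $k+cj$ is $y_j$.
To decide $x$, read the $f(\abs{x})$ bits of the counter for its group.
For $\abs{x}=n$, their positions are at most $k+c\sum_{i\le n}f(i)2^{i-f(i)+1}$.
\end{proof}

\section{Concluding Remarks}\label{conclusion}

The constants $1$ and $1/2$ have different origins.
Deciding costs $n$ because $q$ questions admit only $2^q$ sequences of answers.
Certifying costs $n/2$ because the polynomials of degree slightly above $m/2$ already account for almost the whole dimension of the space of functions on $\F_2^m$.
We have not determined the second-order term for certificates, which Theorem~\ref{certify} places between $\omega(\sqrt n)$ and $O(\sqrt{n\log\log n})$.

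For a general r.e.\ set $A$, we have also not determined the least deterministic query number relative to a random real.
It can be smaller than $H(\rest{A}{n})$ by a constant factor.
Take $A=\{x\mid0.x<\Omega_U\}$, for which $H(\rest{A}{n})\ge n-O(1)$.
Pad $x$ with a zero if its length is odd, and compare it with the corresponding prefix of $\Omega_U$ from right to left, in blocks of two bits.
Each step is a test of the form $B\ge r$, where $B\in\{0,1,2,3\}$ is the current block of $\Omega_U$ and $r\in\{0,\dots,4\}$ is known.
The cases $r=0,4$ are trivial.
Read the high bit first if $r=1,2$, and the low bit first if $r=3$.
Then a block equal to $10$ never costs more than one bit.
Such blocks have frequency $1/4$, so the query number is at most $7n/8+o(n)$.
By Theorem~\ref{general} it cannot be less than $n/2-o(n)$.

Finally, the machine $V$ in Theorem~\ref{cold} is built for the purpose.
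We do not know whether, at a computable temperature $T<1$, the partition function of \emph{every} optimal machine solves the halting problem in query number $o(n)$.

\end{document}
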